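\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{The Sample Complexity of Learning Simple\\Nonparametric Mixtures at Every Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider i.i.d.\ samples from $f=w_1f_1+w_2f_2$, where $f_i$ is a standard Gaussian convolved with an unknown distribution on a known interval $I_i$, and $I_1\cap I_2=\emptyset$. For fixed, well-separated intervals, Aragam and Tai showed that learning both $f_i$ to $L^1$ error $\eps$ takes $(1/\eps)^{\Theta(\log\log(1/\eps))}$ samples.

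We determine the logarithm of the sample complexity up to a factor $1+O(\log^{-1/2}(1/\eps))$, uniformly over all gaps $R>0$ and all interval lengths of at least one. The answer is the value of an extremal problem for subharmonic functions. We evaluate it up to absolute constants in all cases, and asymptotically in the main regimes. For unit intervals, polynomially many samples suffice exactly when $R\ge\log^{\Omega(1)}(1/\eps)$, and $R=\log^\beta(1/\eps)$ gives sample complexity $\eps^{-\max\{2,\,2/\beta-2\}+o(1)}$. For a fixed gap, the $\log\log$ law holds only for short intervals: the cost of separating the components rises to $\exp(\Theta(\log^{4/3}(1/\eps)))$ with one long interval, and to $\exp((4+o(1))\log^2(1/\eps)/R^2)$ with two. The lower bound uses convex duality, and the estimator is built by solving a $\bar\partial$ equation.
\end{abstract}

\section{Introduction}

In a nonparametric mixture, a population is made of a few groups whose distributions have no prescribed finite-dimensional form. Recovering these distributions from unlabeled data is the basic task in model-based clustering. It is possible only if the groups are separated in some sense, and one would like to know how much data a given separation requires.

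Aragam and Tai \cite{AT} studied a simple model of this kind, in which each of two groups is a Gaussian blur of an arbitrary distribution on an interval. They found a sample complexity strictly between polynomial and exponential. Their bounds treat the intervals as constants, so they do not say how the problem changes when the groups move apart, approach one another, or spread out. In this paper we answer these questions with a single formula, whose relative error does not depend on the intervals.

\subsection{Problem Definition}

Write $g_\mu$ for the density of $N(\mu,1)$. An \emph{interval Gaussian} on $I$ is a density $\nu*g_0$, where $\nu$ is a probability measure on $I$. We denote the class of these densities by $\mathcal G_I$. After a translation and a reflection, the two known intervals are
\[
I_1=[-b_1,-a],\qquad I_2=[a,b_2],\qquad 0<a<b_1\le b_2<\infty .
\]
Their gap is $R=2a$ and their lengths are $L_i=b_i-a$. We assume $L_1\ge1$ and put $L=L_2$. We observe $n$ i.i.d.\ samples from
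\begin{equation}\label{eq:model}
f=w_1f_1+w_2f_2,\qquad f_i\in\mathcal G_{I_i},\qquad w_1+w_2=1 .
\end{equation}
An estimator \emph{learns $f$ to error $\eps$} if, with probability at least $0.99$, it outputs densities with $\norm{\widehat f_i-f_i}_1<\eps$ for $i=1,2$. Our question is the following.
\begin{quote}
\emph{As a function of $\eps,R,L_1,L_2$ jointly, what is the least sample size $n^*$ for which one estimator learns every $f$ with $w_1,w_2\ge1/4$ to error $\eps$?}
\end{quote}
In \cite{AT} the mixing measures have densities. Our results hold under either convention (see the end of Appendix~\ref{app:lower}).

\subsection{Separation Assumptions}

We assume only that $R>0$. The gap and the lengths may depend on $\eps$ in any way. In particular, the three regimes $R\to0$, $R=\Theta(1)$ and $R\to\infty$ distinguished in \cite{AT} are treated together.

\subsection{Learning Goal}

The targets are the densities $f_i$, and the weights and mixing measures are nuisance parameters. Two costs are involved. Even with labeled samples, estimating a density spread over an interval of length $L$ takes about $L/\eps^2$ samples. Without labels, one must also decide how much of the mass near the gap belongs to each component. We show that $\log n^*$ is governed by the larger of the two costs.

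\section{Related Work}

Table~\ref{tab} lists some consequences of our results next to the earlier bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Lengths & Gap & From \cite{AT} & This paper\\
\midrule
$L_1=L=1$ & $R=\lambda^\beta$, $\beta>0$ & $O(\lambda)$ for $\beta\ge1/2$ & $\sim\max\{2,2/\beta-2\}\lambda$\\
$L_1=L=1$ & fixed & $\Theta(\lambda\log\lambda)$ for $R>3$ & $\sim2\lambda\log\lambda/\log(1+R)$\\
$L_1=L=1$ & $R\to0$ & --- & $\sim(2\lambda/R)\log(\lambda/R)$\\
$L_1=1$, $L\ge\lambda^{2/3}$ & fixed & $\Omega(\lambda\log\lambda)$ & $\Theta(\lambda^{4/3}+\log L)$\\
$L_1/\lambda\to\infty$ & fixed & $\Omega(\lambda\log\lambda)$ & $\sim\max\{4\lambda^2/R^2,\log L\}$\\
\bottomrule
\end{tabular}
\caption{The value of $\log n^*$, where $\lambda=\log(1/\eps)$.}\label{tab}
\end{table}

\paragraph{Mixture Models}
The closest work is \cite{AT}. It gives the lower bound $(1/\eps)^{\Omega(\log\log(1/\eps))}$ for fixed intervals, and an upper bound of the same form for unit intervals with $R>3$. It also remarks that clustering is efficient once $R$ is of order $\sqrt{\log(1/\eps)}$. Identifiability and consistency in related models were studied in \cite{ADXR,AY}. Recently, Nguyen, Le, Bariletto and Ho \cite{NLBH} obtained rates $\exp(-\Theta(\log n/\log\log n))$ for local features of a Gaussian mixing distribution, such as the mass of a separated block of atoms, in any fixed dimension. Those rates concern a fixed compact parameter space and a fixed separation, and they determine the exponent up to constants.

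\paragraph{Deconvolution and Linear Functionals}
Under Gaussian noise, the whole mixing density can be recovered only at a logarithmic rate \cite{CH,Fan}. For a linear functional of the mixing measure, the best two-point lower bound is known to be attainable \cite{DL,JN,PW}. Polyanskiy, Suresh and Wu \cite{PSW} and Polyanskiy and Wu \cite{PW} combine the duality between two-point bounds and sample averages with complex analysis. We borrow this strategy for our lower bound. Ali \cite{Ali} uses Chebyshev approximation to find an exact exponent for a functional of a Poisson mixture with fixed support.

\paragraph{Approximation Theory}
The error of polynomial approximation to a step function on two intervals is governed by the critical value of a Green function \cite{Fuchs,EY11}. Approximation on two half-lines by entire functions of exponential type is treated in \cite{EY07}. These results suggest the constants in the second and last rows of Table~\ref{tab}. Our contribution is a statistical theorem that holds uniformly, including between and outside these two limits. The envelope we use is a relative of the weighted extremal functions in \cite{ST}. Correcting a smooth cutoff with H\"ormander's estimate is a standard route to theorems of Bernstein--Walsh type; see \cite{Lev} for a survey of such theorems.

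\section{Our Results}

Let $K=I_1\cup I_2$, and let $d(z)=\dist(z,K)$ for $z\in\mathbb C$. For $V>0$, let $\cS_V$ be the set of subharmonic functions $U$ on $\mathbb C$ such that
\[
U\le0\ \text{ on }K,\qquad U(z)\le V+\tfrac12d(z)^2\ \text{ on }\mathbb C .
\]
For $\lambda>0$, define
\begin{align*}
E(\lambda)&=\inf\Big\{V\ge\lambda:\ \max_{[-a,a]}U\ge\lambda\text{ for some }U\in\cS_V\Big\},\\
\Psi(\lambda)&=\max\{2E(\lambda),\ 2\lambda+\log L\}.
\end{align*}
Throughout, $c,C,\eps_0$ denote positive absolute constants. In particular, they do not depend on the intervals. We begin with the lower bound.

\begin{theorem}\label{thm:lower}
Let $\eps<\eps_0$ and $\lambda=\log(1/\eps)$. Then
\[
\log n^*\ge(1-C\lambda^{-1/2})\,\Psi(\lambda).
\]
If $R\ge\eps^\gamma$ with $0\le\gamma\le1/100$, the lower bound $(1-C\lambda^{-1/2}-C\gamma)\Psi(\lambda)$ holds even when it is known that $w_1=w_2=1/2$.
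\end{theorem}

The upper bound matches it, and also allows small weights.

\begin{theorem}\label{thm:upper}
Let $\eps<\eps_0$, $0<w\le1/2$ and $\lambda=\log(1/(w\eps))$. If
\[
\log n\ge(1+C\lambda^{-1/2})\,\Psi(\lambda),
\]
then some estimator learns every $f$ in \eqref{eq:model} with $w_1,w_2\ge w$ to error $\eps$ from $n$ samples.
\end{theorem}

The function $\Psi$ is stable under small changes of $\lambda$ (Lemma~\ref{lem:stable}). The two theorems therefore give, uniformly in $R,L_1,L_2$,
\begin{equation}\label{eq:main}
\boxed{\ \log n^*=\big(1+O(\lambda^{-1/2})\big)\Psi(\lambda),\qquad\lambda=\log(1/\eps).\ }
\end{equation}

We next evaluate $E$. Let $Q(x)=(a^2-x^2)(x+b_1)(b_2-x)$, and define $x_*\in(-a,a)$ and $\kappa>0$ by
\begin{equation}\label{eq:kappa}
\int_{-a}^a\frac{x-x_*}{\sqrt{Q(x)}}\dd x=0,\qquad \kappa=\int_{x_*}^a\frac{x-x_*}{\sqrt{Q(x)}}\dd x .
\end{equation}
For equal lengths, $\kappa=\frac12\log(1+R/L)$. Write $\log_+=\max\{\log,0\}$.

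\begin{theorem}\label{thm:eval}
Let $\lambda>0$, $D=b_1+b_2$, $m=\lambda/\kappa$ and $T=2\lambda/R$. Then:
\begin{enumerate}
\item[(a)] $\big|2E(\lambda)-2\lambda-m\log_+(m/D^2)\big|\le5m$.
\item[(b)] $\big|2E(\lambda)-T^2\big|\le a^2+4T^4/b_1^2$. Also, $E(\lambda)=\lambda$ if $R\ge2\sqrt\lambda$.
\item[(c)] Up to absolute constant factors,
\[
E(\lambda)\asymp\lambda+\min\big\{m\log(2+m/D^2),\ T^{4/3}b_1^{2/3},\ T^2\big\}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $\lambda=\log(1/\eps)\to\infty$.
\begin{enumerate}
\item[(i)] For unit intervals, uniformly over all $R>0$,
\[
\log n^*=\Big(1+O\Big(\frac1{\log\lambda}\Big)\Big)\Big(2\lambda+m\log_+\frac{m}{(R+2)^2}\Big),\qquad m=\frac{2\lambda}{\log(1+R)} .
\]
In particular, $n^*$ is polynomial in $1/\eps$ if and only if $R\ge\lambda^{\Omega(1)}$.
\item[(ii)] If $R$ and $L_1$ are fixed and $L\ge\lambda^{2/3}$, then $\log n^*=\Theta(\lambda^{4/3}+\log L)$.
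\item[(iii)] If $R=o(\sqrt\lambda)$ and $RL_1/\lambda\to\infty$, then $\log n^*\sim\max\{4\lambda^2/R^2,\log L\}$.
\item[(iv)] If $R\ge2\sqrt\lambda$, then $n^*=(L/\eps^2)^{1+o(1)}$ for all lengths.
\end{enumerate}
\end{corollary}

The first three rows of Table~\ref{tab} follow from (i) by substitution. Thus $R\to\infty$ alone does not make the problem polynomial, but any fixed positive power of $\log(1/\eps)$ does. For comparison with (iv), assigning each sample to the nearer interval has worst-case error $\eps$ only when $R$ reaches $(1+o(1))\sqrt{8\lambda}$.

\begin{remark}
With $w=\Omega(\eps)$, Theorems~\ref{thm:upper} and~\ref{thm:eval}(a) extend the upper bound of \cite{AT} to every fixed $R>0$. Our theorems concern the number of samples when the intervals are known, and we make no claim about running time. Formula \eqref{eq:main} is sharp in every regime. In some regimes, including (ii), we evaluate its right side in closed form only up to constants.
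\end{remark}

\section{Proof Overview}

Both bounds come from one correspondence. For a function $h$, the mean $v(\theta)=\int hg_\theta$ is an entire function of $\theta$. Up to lower-order factors, $h$ has second moment at most $M^2$ under every $g_\theta$ with $\theta\in K$ when $|v(z)|\le Me^{d(z)^2/2}$, and conversely. This is the source of the constraint in $\cS_V$, with $V$ in the role of $\frac12\log n$. Let $U$ be the largest member of $\cS_V$ for $V=E(\lambda)$. The complete proofs are in the appendix.

\subsection{Lower Bound}

Suppose that the average of $h$ over $e^{2V}$ samples estimates $w_2$ to accuracy $\xi$. Then $v$ is nearly constant on each interval, so $v'$ is of size about $\xi$ on $K$. Hence $\log|v'/\xi|$ nearly belongs to $\cS_V$, and $|v'|$ is at most about $\xi e^\lambda$ in the gap. But $v$ must climb from $0$ to $1$ there, so $\xi$ cannot be much smaller than $e^{-\lambda}$. The Hahn--Banach theorem turns this obstruction into two indistinguishable mixtures with different components.

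The main difficulty is uniformity. Differentiation loses powers of $1/R$ and $L$, and these can be far larger than $1/\eps$. We arrange for every loss to be a power of $\lambda$ or of $1+|z|/\min\{a,1\}$. We then cancel losses of the second kind with a subharmonic correction that costs only a fraction $O(\lambda^{-1/2})$ of $U$.

\subsection{Upper Bound}

To estimate the Fourier transform of $w_2f_2$ at $t$, we need an entire function close to $0$ on $I_1$ and to $e^{\ii tz-t^2/2}$ on $I_2$. We cut off the latter function along a vertical line through the gap, and restore analyticity by solving a $\bar\partial$ equation with weight close to $e^{-2U}$. At height $y$ on that line, the function can be as large as $e^{y^2/2}$. A reflection argument shows that $U(x+\ii y)-y^2/2$ increases with $|y|$, which compensates exactly for this growth. Learning the whole component therefore has the same exponent as learning its weight. Far from the gap only one component matters, and an ordinary density estimate suffices.

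\section{Conclusion}

One extremal problem gives the leading exponent of the sample complexity for two interval Gaussians, at every gap and for all lengths of at least one. The $\log\log$ law is one of several regimes, which range from polynomial to exponential. It remains to find closed forms at the transitions between regimes, and to prove equally uniform results in higher dimensions.

\appendix

\section{Preliminaries}\label{app:prelim}

We write $z=x+\ii y$, so that $d(z)^2=d(x)^2+y^2$. Area measure is $\mathrm dA$, and $\delta_\theta$ is a point mass. The notation $X\lessapprox Y$ means $X\le e^{C\sqrt\lambda}Y$, so it absorbs fixed powers of $\lambda$. We use standard facts about subharmonic functions, for which see \cite{Ran}.

\paragraph{Green Functions}
The Green function $G$ of $K$ with pole at infinity is continuous and subharmonic, zero on $K$, and positive and harmonic elsewhere. Up to an additive constant it equals $\int\log|z-t|\dd\mu(t)$ for a probability measure $\mu$ on $K$. It decreases when $K$ grows. In the gap, $G'(x)=(x_*-x)/\sqrt{Q(x)}$ \cite{Wid}, so $\kappa=\max_{[-a,a]}G$.

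For a single interval $I=[s,s+\ell]$, the Green function satisfies $\cosh G_I(z)=(|z-s|+|z-s-\ell|)/\ell$. With $p=\dist(z,I)/\ell$, this gives
\begin{equation}\label{eq:green}
G_I(z)\le\min\{2\sqrt p,\ \log(2+4p)\},\qquad G_I(z)\ge1\ \text{ if }p\ge1 .
\end{equation}

\paragraph{A Comparison Function}
Let $J(z)=J_a(z)=\re\sqrt{a^2-z^2}$, using the root with nonnegative real part. This function is continuous and subharmonic. It vanishes at real points with $|x|\ge a$, it is harmonic elsewhere, and $J(0)=a$. We have $2J^2=|a^2-z^2|+a^2-x^2+y^2$ and $|a^2-z^2|^2=(|z|^2-a^2)^2+4a^2y^2$. Hence
\begin{equation}\label{eq:J}
y^2\le J^2\le a^2+y^2,\qquad J^2\le d(d+2a).
\end{equation}
For the last bound, use $J^2\le|z-a||z+a|$ if $|x|\le a$, and $J^2\le y^2+a|y|$ otherwise.

With $T=\lambda/a$, we have $TJ\le(T^2+a^2+y^2)/2$. Testing the definition of $E$ with $TJ$, and with $\sqrt\lambda\,J_{\sqrt\lambda}$ when $a\ge\sqrt\lambda$, gives
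\begin{equation}\label{eq:crude}
2E(\lambda)\le\lambda^2/a^2+a^2,\qquad E(\lambda)=\lambda\ \text{ if }a\ge\sqrt\lambda .
\end{equation}

\paragraph{The Bargmann Transform}
For $h\in L^2(g_\theta)$, the function $\cB h(z)=\int h(s)g_0(s-z)\dd s$ is entire. The map $\cB$ sends the $k$-th monic Hermite polynomial centered at $\theta$ to $(z-\theta)^k$. It follows \cite{Bar} that
\begin{equation}\label{eq:barg}
\int|h|^2g_\theta=\frac1\pi\int_{\mathbb C}|\cB h|^2e^{-|z-\theta|^2}\dd A,\qquad
|\cB h(z)|^2e^{-|z-\theta|^2}\le\int|h|^2g_\theta .
\end{equation}
Every entire function for which the area integral is finite equals $\cB h$ for some $h\in L^2(g_\theta)$. This $h$ does not depend on $\theta$, since the values of $\cB h$ on the imaginary axis determine the Fourier transform of $hg_0\in L^1$.

\paragraph{The $\bar\partial$ Equation}
We use \cite[Theorem 4.4.2]{Hor}, rescaled by a factor $r>0$. If $\varphi$ is subharmonic on $\mathbb C$ and the right side below is finite, then $\bar\partial u=F$ has a distributional solution with
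\begin{equation}\label{eq:hor}
\int|u|^2e^{-\varphi}(1+|z|/r)^{-4}\dd A\le r^2\int|F|^2e^{-\varphi}\dd A .
\end{equation}

\paragraph{The Extremal Function}
Let $U_V$ be the pointwise supremum of $\cS_V$. The next three lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:env}
For every $V>0$, the following hold.
\begin{enumerate}
\item[(a)] $U_V\in\cS_V$ and $U_V\ge\sqrt{2V}|y|$. Where $d\le1$, we have $U_V\le2(V+1)\sqrt d$.
\item[(b)] $U_V$ is harmonic on the open set $\{U_V<V\}\setminus K$.
\item[(c)] $U_V(x+\ii y)-y^2/2$ is even in $y$ and nondecreasing in $|y|$.
\item[(d)] If $V=E(\lambda)$, then $\max_{[-a,a]}U_V\ge\lambda$, with equality when $V>\lambda$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:stable}
For $0\le t\le1$, we have $E(\lambda)\le E((1+t)\lambda)\le(1+Ct)E(\lambda)$. The same holds for $\Psi$.
\end{lemma}

For the third lemma, and in the next two appendices, $\lambda$ exceeds a large absolute constant and we set
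\[
V=E(\lambda),\qquad U=U_V,\qquad r=\min\{a,1\},\qquad \br z=1+|z|/r .
\]
If $a\le\sqrt\lambda$, then $a/r\le\sqrt\lambda$, and \eqref{eq:crude} gives $V\le\lambda^2/r^2$.

\begin{lemma}\label{lem:reg}
Suppose that $a\le\sqrt\lambda$, and let $\rho=r\lambda^{-4}$.
\begin{enumerate}
\item[(a)] If $d(z)\le r$, then $U(z)\le C\lambda^2\br z^2\sqrt{d(z)/r}$.
\item[(b)] There is an interval $[x_0-\rho,x_0+\rho]\subset(-a,a)$ on which $U\ge\lambda-C$.
\item[(c)] There are a number $0<\eta\le C\lambda^{-1/2}$ and a subharmonic function $\psi$ such that
\begin{align*}
-C\log\lambda\le\psi+6\log\br z&\le\eta U+C\log\lambda&&\text{on }\mathbb C,\\
\psi&\ge2\log\br z-C\log\lambda&&\text{when }|x|\le a .
\end{align*}
\end{enumerate}
\end{lemma}

\section{Proof for the Lower Bound}\label{app:lower}

In the first two subsections we assume $V>\lambda$. Then $a<\sqrt\lambda$ by \eqref{eq:crude}, and $U\le\lambda$ on $[-a,a]$ by Lemma~\ref{lem:env}(d).

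\subsection{Construction}\label{sec:construct}

Let $\mu_0$ be the measure on $K$ with density $\frac12(1+|\theta|)^{-2}$. Its mass is at most one. Put $q=\mu_0*g_0$ and $\norm h_q^2=\int h^2q$. For a large absolute constant $C_1$, we choose a target $\phi$ on $K$, a linear space $\mathcal N$ and an accuracy $\xi$ in one of two ways.
\begin{itemize}
\item \emph{Unknown weights.} Here $\phi=\one_{I_2}$, $\mathcal N$ consists of the constants, and $\xi=e^{-\lambda-C_1\sqrt\lambda}$.
\item \emph{Balanced weights.} Here $\phi(\theta)=\one_{I_2}(\theta)\cos\theta$, $\mathcal N$ consists of the functions constant on each $I_i$, and $\xi=r^{15}e^{-\lambda-C_1\sqrt\lambda}$. In this case we assume $r^{15}\ge e^{-\lambda/2}$.
\end{itemize}
In both cases $e^{-2\lambda}\le\xi\le1/4$. The next lemma is proved in Section~\ref{sec:analysis}.

\begin{lemma}\label{lem:noapprox}
If $h$ is bounded and real, $\norm h_q\le\xi e^V$ and $\beta\in\mathcal N$, then $\sup_K|\cB h+\beta-\phi|>\xi$.
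\end{lemma}

These functions $\cB h+\beta$ form a convex subset of $C(K)$. Separate it from the open ball of radius $\xi$ about $\phi$. We obtain a signed measure $\sigma$ with $|\sigma|(K)=1$ such that, for all these $h$ and $\beta$,
\[
\int\phi\dd\sigma-\xi\ge\int h\,(\sigma*g_0)+\int\beta\dd\sigma .
\]
This forces $\sigma$ to annihilate $\mathcal N$. The supremum of the right side over $h$ is then $\xi e^V(\int(\sigma*g_0)^2/q)^{1/2}$. After multiplying $\sigma$ by $\xi/\int\phi\dd\sigma\le1$, we have
\begin{equation}\label{eq:sigma}
|\sigma|(K)\le1,\qquad\sigma(K)=0,\qquad\int\phi\dd\sigma=\xi,\qquad\int\frac{(\sigma*g_0)^2}{q}\le e^{-2V}.
\end{equation}

Let $\sigma_-$ be the negative part of $\sigma$, which has mass at most $1/2$. For $\theta_0\in\{a,a+1\}$, define
\[
\nu=\tfrac14\sigma_-+\tfrac14\mu_0+\alpha_1\delta_{-a}+\alpha_2\delta_{\theta_0},\qquad\nu'=\nu+\tfrac14\sigma,
\]
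where $\alpha_1,\alpha_2\ge1/8$ are chosen so that $\nu(I_1)=\nu(I_2)=1/2$. Both are probability measures on $K$. The mixtures $f=\nu*g_0$ and $f'=\nu'*g_0$ have weights at least $1/4$, and in the balanced case all weights equal $1/2$. Since $f\ge q/4$, \eqref{eq:sigma} gives
\begin{equation}\label{eq:close}
\chi^2(f'\,\|\,f)\le e^{-2V}/4 .
\end{equation}
With $\sigma_2=\sigma|_{I_2}$, the second components satisfy
\[
w_2'(f_2'-f_2)=\tfrac14\big(\sigma_2*g_0-\sigma(I_2)f_2\big).
\]
With unknown weights, $\sigma(I_2)=\xi$. The right sides for the two choices of $\theta_0$ then differ by $\frac12\xi\alpha_2(g_a-g_{a+1})$, so one of them has $L^1$ norm at least $c\xi$. With balanced weights, $\sigma(I_2)=0$, and the right side integrates against $\cos x$ to $\frac14e^{-1/2}\xi$. In both cases we can choose $\theta_0$ so that
\begin{equation}\label{eq:far}
\norm{f_2'-f_2}_1\ge c\xi .
\end{equation}

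\subsection{Analysis of the Approximation Error}\label{sec:analysis}

We need two facts about analytic functions.

\begin{lemma}\label{lem:extra}
Let $u$ be entire and $A>0$. Suppose that $|u|\le A\br z^6$ on $K$ and $|u|\le A\br z^6e^{V+d^2/2}$ on $\mathbb C$. Then $|u|\le A\lambda^C\br z^6e^{(1+\eta)U}$ on $\mathbb C$. In particular, $|u|\lessapprox Ae^\lambda$ on $[-a,a]$.
\end{lemma}

\begin{proof}
By the upper bound on $\psi$ in Lemma~\ref{lem:reg}(c), the function $(\log|u/A|+\psi-C\log\lambda)/(1+\eta)$ belongs to $\cS_V$. It is therefore at most $U$. Now apply the global lower bound on $\psi$. On the gap, $\br x\le1+\sqrt\lambda$ and $U\le\lambda$.
\end{proof}

\begin{lemma}\label{lem:markov}
Let $F$ be entire and $\theta\in I_i$. Suppose that $|F|\le\xi$ on $I_i$, and that $|F|\le M$ on $\{|z-\theta|\le r\}$, where $M\ge e\xi$. Then
\[
|F^{(j)}(\theta)|\le C\xi r^{-j}\log^{2j}(M/\xi),\qquad j=1,2,3 .
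\]
\end{lemma}

\begin{proof}
Choose an interval in $I_i$ of length $r/2$ with endpoint $\theta$. On it, the Taylor polynomial $p$ of $F$ at $\theta$ of degree $N=3+\lceil\log_2(M/\xi)\rceil$ differs from $F$ by at most $M2^{-N}\le\xi$. So $|p|\le2\xi$ there. Markov's inequality on this interval states that $\norm{p'}_\infty\le4N^2\norm p_\infty/r$. Apply it $j$ times.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noapprox}]
Let $v=\cB h$, and suppose that $|v+\beta-\phi|\le\xi$ on $K$. The constants below do not depend on $C_1$.

Integrating \eqref{eq:barg} gives $|v(z)|^2\int e^{-|z-\theta|^2}\dd\mu_0(\theta)\le\norm h_q^2$. Restrict the integral to an interval in $K$ of length $1/(1+d(z))$ that contains a point of $K$ nearest to $z$. On this interval $|z-\theta|^2\le d(z)^2+3$ and $|\theta|\le1+a+|z|$. As $d(z)\le a+|z|$, we obtain
\[
|v(z)|\le C(1+a+|z|)^{3/2}e^{d(z)^2/2}\norm h_q .
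\]
Cauchy's estimate on a disc of radius $1/(1+d(z))$ now yields
\begin{equation}\label{eq:growth}
|v^{(j)}(z)|\le\lambda^C\xi\br z^5e^{V+d(z)^2/2},\qquad0\le j\le3 .
\end{equation}
Evaluating at $\pm a$ shows that $|\beta|\le\lambda^Ce^V$.

\emph{Unknown weights.} Apply Lemma~\ref{lem:extra} to $v+\beta$ with $A=\lambda^C$. By Lemma~\ref{lem:reg}(a), we get $|v+\beta|+1\le\exp(C\lambda^2\br\theta^2)$ within distance $r$ of any $\theta\in K$. Lemma~\ref{lem:markov}, applied to $v+\beta-\phi(\theta)$, gives
\[
r|v'(\theta)|\le C\xi\lambda^4\br\theta^4\qquad(\theta\in K).
\]
Together with \eqref{eq:growth}, this lets us apply Lemma~\ref{lem:extra} to $rv'$ with $A=\lambda^C\xi$. Thus
\[
\tfrac12\le v(a)-v(-a)\le\frac{2a}r\max_{[-a,a]}|rv'|\lessapprox\xi e^\lambda,
\]
which is false if $C_1$ is large.

\emph{Balanced weights.} On each $I_i$, the function $v+\beta-\phi$ is the restriction of an entire function $F_i$. By \eqref{eq:growth}, Lemma~\ref{lem:markov} applies to $F_i$ with $M=\lambda^C\br\theta^5e^V$. Since $\log(M/\xi)\le C\lambda^2r^{-2}\br\theta$, it gives
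\[
|F_i^{(j)}(\theta)|\le\lambda^Cr^{-15}\xi\br\theta^6\qquad(\theta\in I_i,\ j=1,2,3).
\]
The function $u=v'''+v'$ equals $F_i'''+F_i'$ for both $i$. Lemma~\ref{lem:extra} therefore gives $|u|\lessapprox r^{-15}\xi e^\lambda$ on the gap. On the other hand,
\[
\int_{-a}^ae^{-\ii x}u(x)\dd x=\Big[e^{-\ii x}(v''+\ii v')\Big]_{-a}^a=-1+O(\lambda^Cr^{-15}\xi).
\]
Hence $1\lessapprox r^{-15}\xi e^\lambda$, which is again false if $C_1$ is large.
\end{proof}

\subsection{Main Theorem}

The remaining ingredient is a routine application of Assouad's method.

\begin{lemma}\label{lem:assouad}
For $\eps<\eps_0$, learning to error $\eps$ requires $n\ge cL/\eps^2$, even if $w_1=w_2=1/2$.
\end{lemma}

\begin{proof}
Let $k=g_0-g_1$. Fix $S\ge2$ so that $[-S/2,S/2]$ carries at least three quarters of $\norm k_1$. There are $M\ge cL$ points $\theta_j=a+jS$, $0\le j<M$, with $\theta_j+1\in I_2$. For $s\in\{\pm1\}^M$ and $0<\omega\le1/2$, let
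\[
f_1=g_{-a},\qquad f_2^s=\frac1{2M}\sum_j\big((1+\omega s_j)g_{\theta_j}+(1-\omega s_j)g_{\theta_j+1}\big).
\]
Integrating over the windows $\theta_j+[-S/2,S/2]$ shows that $\norm{\sum_jc_jk(\cdot-\theta_j)}_1\ge\frac12\norm k_1\sum_j|c_j|$ for all real $c_j$. So $\norm{f_2^s-f_2^{s'}}_1\ge c\,\omega H(s,s')/M$, where $H$ is Hamming distance. Take $\omega=C\eps$ with $C$ large. Rounding the output of a learner to the nearest $f_2^s$ then has expected Hamming error at most $M/8+M/100$.

Neighboring mixing measures, and hence neighboring mixtures, have Kullback--Leibler divergence at most $C\omega^2/M$. If $n\le cM/\omega^2$, their $n$-sample laws are within total variation $1/2$. Assouad's lemma \cite[Theorem 2.12]{Tsy} then says that the worst-case expected Hamming error is at least $M/4$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\lambda=\log(1/\eps)$ and $\lambda'=\lambda-(C_1+1)\sqrt\lambda$. In the balanced case, subtract a further $15\log(1/r)$ from $\lambda'$. There $r\ge\eps^\gamma/2$, so $\lambda'\ge0.8\lambda$ and $r^{15}\ge e^{-\lambda'/2}$.

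Suppose that $n$ samples suffice. Lemma~\ref{lem:assouad} gives $n\ge Le^{2\lambda'}$. If $E(\lambda')>\lambda'$, also apply Section~\ref{sec:construct} with $\lambda'$ in place of $\lambda$. By \eqref{eq:far}, $\norm{f_2'-f_2}_1\ge3\eps$, so the learner distinguishes $f$ from $f'$ with error probability at most $0.01$. If $n\le e^{2E(\lambda')}$, then \eqref{eq:close} and Pinsker's inequality bound the total variation between the $n$-sample laws by $1/\sqrt8$, and no such test exists.

Thus $\log n\ge\Psi(\lambda')$ in all cases, and Lemma~\ref{lem:stable} completes the proof.
\end{proof}

For a given $n$, each of these testing arguments uses finitely many mixtures and has slack in its inequalities. We can replace their mixing measures by densities on the same intervals while changing the components arbitrarily little in $L^1$. The lower bound therefore also holds when mixing densities are required.

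\section{Proof for the Upper Bound}

\subsection{Formulating the Approximation}

Let $e_t(z)=e^{\ii tz-t^2/2}$. If $f=\nu*g_0$, the Fourier transform of $w_2f_2$ at $t$ is $\int\one_{I_2}e_t\dd\nu$. The next lemma provides a statistic that estimates it.

\begin{lemma}\label{lem:kernel}
For each real $t$ with $|t|\le\sqrt{2\lambda}$, there is a function $h_t$ such that, for all $\theta\in K$,
\[
|\cB h_t(\theta)-\one_{I_2}(\theta)e_t(\theta)|\lessapprox e^{-\lambda},\qquad\int|h_t|^2g_\theta\lessapprox e^{2V-2\lambda}.
\]
\end{lemma}

\begin{proof}
If $a>\sqrt\lambda$, extend both intervals inward until $a=\sqrt\lambda$. By \eqref{eq:crude} this leaves $V$ unchanged. We may therefore assume $a\le\sqrt\lambda$ and use Lemma~\ref{lem:reg}, with $\eta\le1/2$.

Let $\chi$ be a smooth function of $x$ that increases from $0$ to $1$ on $[x_0-\rho/2,x_0+\rho/2]$, is constant on either side, and has $|\chi'|\le2/\rho$. Put
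\[
F=e_t\,\bar\partial\chi,\qquad\varphi=2(1-\eta)U+2\psi .
\]
On the support of $F$, Lemmas~\ref{lem:env}(c) and~\ref{lem:reg}(b) give $U\ge\lambda-C+y^2/2$. Since $\log|e_t|=-ty-t^2/2$, maximizing over $y$ shows that on this support
\[
\log|e_t|-(1-\eta)U\le\frac{\eta t^2}{2(1-\eta)}-(1-\eta)\lambda+C\le-\lambda+C\sqrt\lambda .
\]
There we also have $e^{-2\psi}\lessapprox\br z^{-4}$. Consequently
\[
\int|F|^2e^{-\varphi}\dd A\lessapprox\rho^{-2}e^{-2\lambda}\int\br z^{-4}\dd A\lessapprox e^{-2\lambda}.
\]
On the whole plane, $e^{-2U}\br z^{12}\lessapprox e^{-\varphi}$. Thus \eqref{eq:hor} gives a solution of $\bar\partial u=F$ with
\begin{equation}\label{eq:u}
\int|u|^2e^{-2U}\br z^8\dd A\lessapprox r^2e^{-2\lambda}.
\end{equation}
After changing $u$ on a null set, the function $v=\chi e_t-u$ is entire.

Fix $\theta\in K$, and consider the open disc about $\theta$ of radius $\rho_\theta=\frac12\rho\br\theta^{-4}$. It misses the support of $F$, so $u$ is holomorphic on it. On this disc $\br z\asymp\br\theta$, and $U\le C$ by Lemma~\ref{lem:reg}(a). The mean value inequality and \eqref{eq:u} give
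\[
|u(\theta)|^2\lessapprox\rho_\theta^{-2}\br\theta^{-8}r^2e^{-2\lambda}\lessapprox e^{-2\lambda}.
\]
Next, direct integration gives $\frac1\pi\int|e_t|^2e^{-|z-\theta|^2}\dd A=1$. Also $e^{-|z-\theta|^2}\le e^{-d^2}\le e^{2V-2U}$. Using \eqref{eq:u} and $V\ge\lambda$, we get
\[
\frac1\pi\int|v|^2e^{-|z-\theta|^2}\dd A\le2+e^{2V}\int|u|^2e^{-2U}\dd A\lessapprox e^{2V-2\lambda}.
\]
Choose $h_t$ with $\cB h_t=v$. Both claims follow from \eqref{eq:barg} and the fact that $\chi=\one_{I_2}$ on $K$.
\end{proof}

As $K$ is compact, $t\mapsto e_t|_K$ is uniformly continuous in the supremum norm. We may therefore take $t\mapsto h_t$ piecewise constant with finitely many pieces, which makes the estimator below measurable.

\subsection{Full Algorithm}

The input is a sample $X_1,\dots,X_n$ and a parameter $\lambda$. Let $\tau=\sqrt{2\lambda}$ and $\tau'=\sqrt{\log n}$.
\begin{enumerate}
\item Form the two estimates
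\[
p(x)=\frac1{2\pi n}\sum_j\int_{-\tau'}^{\tau'}e^{\ii t(X_j-x)}\dd t,\qquad
p_2(x)=\re\frac1{2\pi n}\sum_j\int_{-\tau}^{\tau}e^{-\ii tx}h_t(X_j)\dd t .
\]
\item Set $\bar p=p\,\one_{\{d\le\tau\}}$, $\ \widetilde f_2=p_2\one_{[-\tau,\tau]}+\bar p\,\one_{(\tau,\infty)}$, and $\widetilde f_1=\bar p-\widetilde f_2$.
\item Output $\widehat f_i=(\widetilde f_i)_+/\norm{(\widetilde f_i)_+}_1$, or $g_0$ if the denominator vanishes.
\end{enumerate}
The last step is the normalization used in \cite{AT}.

\subsection{Bounding the Error}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
First suppose that $n/\sqrt{\log n}\ge e^{\Psi(\lambda)}$. The Fourier transforms of $f$ and $w_2f_2$ are bounded by $e^{-t^2/2}$, and $n\ge e^{2V}$. Plancherel's identity and Lemma~\ref{lem:kernel} give
\[
\mathbb E\norm{p-f}_2^2\le\frac{C\sqrt{\log n}}n\le\frac{Ce^{-2\lambda}}L,\qquad
\mathbb E\norm{p_2-w_2f_2}_2^2\lessapprox e^{-2\lambda}.
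\]
The real set $\{d\le\tau\}$ has length at most $2L+4\tau$, and $f$ has mass at most $e^{-\lambda}$ outside it. By Cauchy--Schwarz, $\mathbb E\norm{\bar p-f}_1\lessapprox e^{-\lambda}$. Moreover,
\[
\norm{\widetilde f_2-w_2f_2}_1\le\sqrt{2\tau}\,\norm{p_2-w_2f_2}_2+\norm{\bar p-f}_1+\int_\tau^\infty f_1+\int_{-\infty}^{-\tau}f_2 ,
\]
and each of the last two terms is at most $e^{-\lambda}$. Hence $\mathbb E\norm{\widetilde f_i-w_if_i}_1\lessapprox e^{-\lambda}$ for both $i$. Taking the positive part does not increase this error, and normalization gives $\norm{\widehat f_i-f_i}_1\le2\norm{\widetilde f_i-w_if_i}_1/w_i$. So
\[
\mathbb E\norm{\widehat f_i-f_i}_1\lessapprox e^{-\lambda}/w .
\]

Now let $\lambda=\log(1/(w\eps))$, and run the algorithm with $\lambda'=\lambda+C_2\sqrt\lambda$. For large $C_2$, the last bound becomes $\mathbb E\norm{\widehat f_i-f_i}_1\le\eps/200$, and Markov's inequality gives success probability $0.99$. It remains to check the sample size. Under the hypothesis of the theorem $\log n\ge\lambda$, so
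\[
\log(n/\sqrt{\log n})\ge(1-\lambda^{-1/2})\log n .
\]
By Lemma~\ref{lem:stable}, this is at least $\Psi(\lambda')$ when the constant in the theorem is large.
\end{proof}

\section{Evaluation of the Exponent}

The arguments in this section use only that both intervals have positive length.

\begin{proof}[Proof of Theorem~\ref{thm:eval}(a)]
The maximum principle gives $G\le\kappa+G_{[-b_1,b_2]}$. By \eqref{eq:green},
\[
mG\le\lambda+m\log(2+4d/D)\le\lambda+m\log(2+4\sqrt m/D)+m\log(1+d/\sqrt m).
\]
The last term is at most $m/2+d^2/2$. Since $mG$ reaches $\lambda$ in the gap,
\[
2E(\lambda)\le2\lambda+m\log_+(m/D^2)+(1+2\log6)m .
\]

The lower bound is trivial if $m<4D^2$. Otherwise, consider the circle $|z|=\sqrt m$. Its points are at distance at least $\sqrt m/2$ from $K$, whereas points of the gap are within $D$ of every point of $K$. The integral representation of $G$ gives $G\ge\kappa+\log(\sqrt m/(2D))$ on the circle. Any $U\in\cS_V$ is at most $V+m$ there. By the maximum principle,
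\[
U\le\frac{(V+m)\,G}{\kappa+\log(\sqrt m/(2D))}
\]
inside the circle. If $U$ reaches $\lambda$ in the gap, then $V\ge\lambda+m\log(\sqrt m/(2D))-m$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}(b)]
The upper bound and the last assertion are \eqref{eq:crude}. For the lower bound we may assume $a\le T$. On the rectangle $|x|\le b_1$, $|y|\le T$, any $U\in\cS_V$ is at most $M=V+(a^2+T^2)/2$. The function
\[
B=\frac JT+\frac{x^2-y^2+TJ}{b_1^2}
\]
is harmonic off $K$ inside the rectangle. It is nonnegative on $K$, and it is at least $1$ on the boundary of the rectangle because $J\ge|y|$. Hence $U\le MB$. In the gap, $B\le(a/T)(1+2T^2/b_1^2)$. If $U$ reaches $\lambda=aT$ there, then $M\ge T^2-2T^4/b_1^2$. This gives $2V\ge T^2-a^2-4T^4/b_1^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}(c)]
\emph{Upper bound.} The first and third entries of the minimum come from (a) and \eqref{eq:crude}. For the second, let $\zeta_0$ and $\alpha$ be the midpoint and half-length of $[\sqrt{b_1-a},\sqrt{b_1+a}]$. Then $\alpha\ge a/(2\sqrt{b_1})$. Define
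\[
W(z)=\max_{\zeta^2=z+b_1}J_\alpha(\zeta-\zeta_0).
\]
This function is continuous and is subharmonic off $-b_1$, so it is subharmonic everywhere. It vanishes on $K$ and reaches $\alpha$ in the gap. Since $(\im\zeta)^2\le\dist(z,[-b_1,\infty))\le d(z)$, \eqref{eq:J} gives $W\le\alpha+\sqrt d$. By Young's inequality,
\[
(\lambda/\alpha)W\le\lambda+(\lambda/\alpha)^{4/3}+d^2/2 .
\]
Thus $E(\lambda)\le\lambda+(2T\sqrt{b_1})^{4/3}$.

\emph{Lower bound.} We first note that
\begin{equation}\label{eq:m}
m\ge T\sqrt{b_1b_2}/6\qquad\text{if }b_2\ge2a .
\end{equation}
Indeed, the integrand for $\kappa$ in \eqref{eq:kappa} is at most
\[
\sqrt{\frac{x+a}{x+b_1}}\cdot\frac1{\sqrt{(b_2-x)(a-x)}}\le\sqrt{\frac{2a}{b_1}}\sqrt{\frac2{b_2}}\,\frac1{\sqrt{a-x}},
\]
so $\kappa\le4\sqrt2\,a/\sqrt{b_1b_2}$.

If $m\ge e^{10}D^2$, then (a) gives $E(\lambda)\ge\frac14m\log(m/D^2)$ and we are done. Assume $m<e^{10}D^2$. If $b_2\le2a$, comparison with $[-2a,-a]\cup[a,2a]$ gives $\kappa\ge\frac12\log3$. The first entry of the minimum is then $O(\lambda)$, and $E(\lambda)\ge\lambda$ suffices.

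So let $b_2>2a$, and put
\[
t_*=\min\{T,\ T^{2/3}b_1^{1/3}\},\qquad c_1=e^{-10}/24,\qquad t=c_1t_* .
\]
It is enough to show $E(\lambda)\ge ct_*^2$. If $t\le2a$, then $t_*^2\le2aT/c_1=O(\lambda)$. Otherwise let $K'=K\cap[-t,t]$, and use primes for its parameters. We have $b_i'=\min\{b_i,t\}$, and the definition of $t_*$ gives $T\sqrt{b_1'}\ge t^{3/2}/c_1$. By \eqref{eq:m},
\[
m'\ge\frac{t^{3/2}\sqrt{b_2'}}{6c_1}\ge\frac{(b_2')^2}{6c_1}\ge e^{10}(D')^2 .
\]
In particular $K'\ne K$, so $b_2'=t$. Every function in $\cS_V$ is also admissible for $K'$, which has the same gap. Applying (a) to $K'$ gives $E(\lambda)\ge E'(\lambda)\ge m'\ge t^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We use \eqref{eq:main} throughout. For (i), apply part (a) of Theorem~\ref{thm:eval}. If $R\le\lambda^{1/4}$, then $\log(m/D^2)\ge c\log\lambda$. Otherwise $m\le8\lambda/\log\lambda$. In both cases the term $5m$ is a relative error of $O(1/\log\lambda)$. The resulting expression is nonincreasing in $R$ and is asymptotic to $\max\{2,2/\beta-2\}\lambda$ at $R=\lambda^\beta$, which gives the polynomial criterion. Statement (ii) follows from part (c) and \eqref{eq:m}. Statements (iii) and (iv) follow from part (b).
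\end{proof}

\section{Proofs for the Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
(a) Let $W\in\cS_V$, and let $I\subset K$ be a unit interval. Within distance one of $I$ we have $W\le V+1$. By \eqref{eq:green} and the maximum principle, $W\le(V+1)G_I$ there. Every point of $K$ lies in such an $I$, so $W\le2(V+1)\sqrt d$ where $d\le1$. The upper semicontinuous regularization of $U_V$ is subharmonic. It satisfies this bound and the bound $V+d^2/2$, so it belongs to $\cS_V$ and equals $U_V$. Finally, $\sqrt{2V}|y|$ belongs to $\cS_V$.

(b) Take a closed disc in the stated set. The Poisson modification of $U_V$ on it is at least $U_V$, and it still belongs to $\cS_V$. It therefore equals $U_V$.

(c) Evenness follows from the symmetry of $\cS_V$. For $s>0$, put
\[
W(x+\ii y)=U_V(x+\ii(2s-y))+\tfrac12y^2-\tfrac12(2s-y)^2 .
\]
The added terms are affine in $y$, so $W$ is subharmonic. It satisfies $W\le V+d^2/2$, and $W=U_V$ on the line $y=s$. Consider the function equal to $\max\{U_V,W\}$ for $y\ge s$ and to $U_V$ for $y<s$. It is upper semicontinuous. It satisfies the sub-mean inequality on the line, because it dominates $U_V$ and agrees with $U_V$ there. So it belongs to $\cS_V$, and hence $W\le U_V$ for $y\ge s$. Given $0\le y_1<y_2$, take $s=(y_1+y_2)/2$ and $y=y_2$.

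(d) Let $\Lambda(V)=\max_{[-a,a]}U_V$. For $0<t\le1$ we have $tU_V\in\cS_{tV}$, so $t\Lambda(V)\le\Lambda(tV)\le\Lambda(V)$. Thus $\Lambda$ is continuous and nondecreasing, which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Monotonicity is clear. If $a^2\ge2\lambda$, the upper bound follows from \eqref{eq:crude}. Otherwise let $V=E(\lambda)$ and $s=\sqrt V+a$, so that $s^2\le6V$. The function $d_0=\dist(\cdot,[-b_1,b_2])$ is convex, hence subharmonic, and $d_0\le d\le d_0+a$.

Put $B=12s(d_0-s)$. Where $d_0\le2s$ we have $2U_V\le2V+9s^2\le11s^2$, whereas $B=12s^2$ where $d_0=2s$. So the function $W$ equal to $\max\{2U_V,B\}$ on $\{d_0<2s\}$ and to $B$ elsewhere is subharmonic. It is nonpositive on $K$. Since $B\le60s^2+d^2/2$, we have $W\in\cS_{360V}$.

Now $(1-t)U_V+tW$ belongs to $\cS_{(1+359t)V}$, and it is at least $(1+t)U_V$ on the gap. This proves the claim for $E$. The claim for $\Psi$ follows because $\log L\ge0$.
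\end{proof}

To prove Lemma~\ref{lem:reg} with no loss in $1/a$, we need the shape of $U$ near a narrow gap. Recall that $V=E(\lambda)$, $U=U_V$, and $\lambda$ is large.

\begin{lemma}\label{lem:narrow}
If $a\le1/100$, then $U$ is harmonic on $\{|z|<1/4\}\setminus K$, and $U\asymp(\lambda/a)J$ on $\{|z|\le1/8\}$.
\end{lemma}

\begin{proof}
On the closed unit disc, $U\le V+1$. The function $x^2-y^2+2J$ is harmonic off $K$ in this disc, nonnegative on $K$, and at least $1$ on the unit circle. By the maximum principle and \eqref{eq:J}, for $|z|\le1/4$,
\[
U\le(V+1)(x^2-y^2+2J)\le0.6(V+1)<V .
\]
Harmonicity follows from Lemma~\ref{lem:env}(b). Lemma~\ref{lem:env}(d) shows first that $V>\lambda$, and then that $\max_{[-a,a]}U=\lambda$.

Let $H$ be either $U$ or $J$. It is positive and harmonic in the upper half of $\{|z|<1/4\}$, and it vanishes continuously on $K$. The discs of radius $1/10$ about $\pm1/8$ have their real diameters in $K$. Apply Poisson's formula in these discs to the odd reflection of $H$. It shows that $H/y$ varies by at most an absolute factor on each concentric upper half-disc of radius $1/20$. Harnack's inequality handles the rest of the upper semicircle of radius $1/8$. By symmetry, $H(z)\asymp H(\ii/8)|y|$ on the whole circle $|z|=1/8$.

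Since $J(\ii/8)\asymp1$, we obtain $U\asymp U(\ii/8)J$ on that circle. Both functions vanish on $K$, so the maximum principle extends the comparison to the disc. Taking maxima over the gap gives $\lambda\asymp U(\ii/8)\,a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Call the gap \emph{narrow} if $a\le1/100$, and \emph{wide} otherwise.

(a) If the gap is wide or $|z|>1/8$, then $1/r\le100\br z$. The claim then follows from Lemma~\ref{lem:env}(a) and $V\le\lambda^2/r^2$. In the remaining case $r=a$, and Lemma~\ref{lem:narrow} and \eqref{eq:J} give $U\le C\lambda\sqrt{d/a}$.

(b) Choose $x_0\in(-a,a)$ with $U(x_0)\ge\lambda$. Suppose that the gap is wide, and let $s\in[-\rho,\rho]$. For $\theta\in K$ we have $U(\theta+s)\le2(V+1)\sqrt\rho\le C$. Also $d(z+s)^2\le(1+\rho)d(z)^2+2\rho$. Hence $U(\cdot+s)/(1+\rho)-C$ belongs to $\cS_V$, and so it is at most $U$. Evaluating at $x_0-s$ gives $U(x_0-s)\ge\lambda-C$.

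If the gap is narrow, Lemma~\ref{lem:narrow} gives $J(x_0)\ge ca$, so $d(x_0)\ge ca$. Harnack's inequality on the disc of radius $d(x_0)$ about $x_0$ gives $U\ge(1-C\rho/a)\lambda\ge\lambda-C$ within distance $\rho$ of $x_0$. In both cases the interval lies inside the gap, because $U(\pm a)=0$.

(c) For a large absolute constant $C_3$, define
\[
P(z)=\frac1r\int_a^{a+r}\log\frac{|z-t|}r\dd t,\qquad\psi=C_3\Big(\frac U\lambda+|y|\Big)-6P .
\]
The function $P$ is continuous, and
\[
P=\log\br{z-a}+O(1)=\log\br z+O(\log\lambda).
\]
Its distributional Laplacian is $2\pi/r$ times length measure on $[a,a+r]$.

We check that $\Delta\psi\ge0$. The measure $\Delta|y|$ is twice length measure on $\mathbb R$, which suffices if the gap is wide. If it is narrow, Lemma~\ref{lem:narrow} shows that $U-c\lambda|y|/a$ is nonnegative on $\{|z|<1/8,\ x>a\}$. In this region the function is continuous, zero on the real axis, and harmonic off it, so it is subharmonic. Thus $\Delta U$ dominates $2c\lambda/a$ times length measure on $[a,2a]$, which again suffices. So $\psi$ agrees almost everywhere with a subharmonic function. It does so everywhere, since after adding $6P$ we have two subharmonic functions that agree almost everywhere.

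Lemma~\ref{lem:env}(a) gives $0\le|y|\le U/\sqrt\lambda$. The two global bounds follow, with $\eta=2C_3/\sqrt\lambda$.

Finally, let $|x|\le a$. Then $\br z\le(1+\sqrt\lambda)(1+|y|/r)$, so it suffices to prove
\[
\log(1+|y|/r)\le C(U/\lambda+|y|)
\]
and to take $C_3\ge8C$. This inequality is immediate for a wide gap. For a narrow gap, put $y_0=\min\{|y|,1/10\}$. Then $\log(1+|y|/a)\le y_0/a+10|y|$, while Lemmas~\ref{lem:env}(c) and~\ref{lem:narrow} give $U(x+\ii y)\ge U(x+\ii y_0)\ge c\lambda y_0/a$.
\end{proof}

\end{document}
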